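# Error Exponents of Lossy Compression by Diluted Perceptrons: A Square-Root Law for Binary Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far perceptron codes for lossy compression can be diluted. The setting is a biased binary memoryless source with Hamming distortion $0<D<1/2$, optimal encoding, and a rate at which the optimal failure or success exponent is finite and nonzero. If the outputs have $K$ couplings on average and at most $T$ thresholds each, every code misses the optimal exponent by at least $e^{-CT\sqrt K}$. Conversely, for large $K$ and $T_0\le T\le\sqrt K$, an ensemble of single-layer perceptrons misses it by at most $e^{-cT\sqrt K}$. The constants depend on the source, the distortion and the rate, and $T_0=2$ suffices at low rates. For fixed $T\ge T_0$ and message length $M$, coming within $\varepsilon$ of the optimal exponent therefore takes $\Theta(M\ln^2(1/\varepsilon))$ couplings.

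**Keywords:** error exponent, lossy data compression, diluted perceptron, average sensitivity, planting

## 1. Introduction

Above the critical rate, a good lossy compression code fails with a probability that is exponentially small in the message length $M$. Below that rate, success is exponentially rare. The optimal exponents of both probabilities are known in information theory [1, 2], but the random codebooks that attain them are exponentially large.

Hosaka and Kabashima [3] evaluated these exponents by the replica method. For a binary source, they found that the non-monotonic perceptron codes of [4] are optimal in most cases, although only $MN$ couplings are stored for a compressed length $N$. This raises the question of how many of the couplings are needed.

We answer it for positive distortion and a bounded, sufficiently large number of thresholds. Any superlinear number of couplings suffices for the optimal exponents, and no linear number does. With $K$ couplings per output, the least possible loss in the exponent is $\exp[-\Theta(\sqrt K)]$.

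Earlier studies of sparse codes concern the critical rate. For parity gates and an unbiased source, the cavity method gives a gap that is exponentially small in $K$ [5], and there are rigorous upper [6] and lower [7, 8] bounds. Sparse constructions for general memoryless sources appear in [9, 10], and decoders with few queries in [11]. The optimal failure exponent has been proved for sparse regression codes with a Gaussian source [12], whose outputs have unbounded degree. We know of no earlier determination of the order of the loss in the exponents at bounded degree, or of the square-root law.

Our lower bound develops the idea of Kudekar and Urbanke [8] that distortion balls around neighboring codewords overlap. Their count relies on linearity, which we replace by an entropy argument.

The harder part is to attain the failure exponent. The bounded-difference inequality bounds the probability of an excess distortion $tM$ by $e^{-2Mt^2}$, which would cost an amount independent of $K$. We need an exponent that is linear in $t$, with a prescribed slope. We obtain it by planting a codeword in an ensemble that has been tilted toward bad codes. Planting [13] and second-moment estimates [6, 12, 14] are standard tools; here they are carried out one output at a time under the tilted law.

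Section 2 gives the definitions and results, and §3 proves the lower bound. The diluted ensemble is constructed in §4, and its exponents are assessed in §5. Section 6 is a summary.

## 2. Diluted Codes and Error Exponents

Let $y\in\{0,1\}^M$ have independent components with $P(y^\mu=1)=p$, where $0<p<1/2$. A code is a map $\tilde y:\{\pm1\}^N\to\{0,1\}^M$ with $N=\lceil RM\rceil$. With $d$ the Hamming distance, put
$$d_{\min}(y)=\min_s d(y,\tilde y(s)).$$
Compression succeeds if $d_{\min}(y)<DM$. We write $P_{\rm S}$ and $P_{\rm F}$ for the probabilities of success and failure, and $\langle\cdot\rangle$ for the average over a code ensemble. An ensemble may consist of one code for each $M$.

Let $h$ and $KL$ be the binary entropy and divergence in nats. Throughout, we assume
$$0<D<\tfrac12,\qquad 0<R\ln2<\ln 2-h(D).$$
Define $u\in(D,1/2)$ and $\beta$ by
$$h(u)=h(D)+R\ln2,\qquad \beta=\ln\frac{1-D}{D},$$
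and assume $u\ne p$. The rate is above the critical rate if $u>p$ and below it if $u<p$. The optimal exponent, of failure in the first case and of success in the second, is $\alpha^*=KL(u\|p)$ [1, 2]. The *loss* of an ensemble is
$$
\Delta_M=\begin{cases}\alpha^*+M^{-1}\ln\langle P_{\rm F}\rangle,&u>p,\\[2pt] -M^{-1}\ln\langle P_{\rm S}\rangle-\alpha^*,&u<p.\end{cases}
$$

A *$(K,T)$-code* is one in which each output $\tilde y^\mu$ reads $K_\mu$ components of $s$, with $\sum_\mu K_\mu\le KM$, and is a Boolean function of at most $T$ half-space indicators in those components. All weights, thresholds and Boolean functions are arbitrary.

This class contains the perceptrons $\tilde y^\mu=f(x^\mu\cdot s)$ in which $x^\mu$ has $K_\mu$ nonzero entries and $f$ has at most $T$ jumps. It also contains committee and parity machines with $T$ hidden threshold units. The window function $f(z)=\mathbf 1\{|z|<k\}$ of [3, 4] has $T=2$.

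**Theorem 1.** *There is $C=C(p,D,R)$ such that, for all $K,T\ge1$, every ensemble of $(K,T)$-codes satisfies*
$$\liminf_{M\to\infty}\Delta_M\ge e^{-CT\sqrt K}.$$

**Theorem 2.** *There are positive constants $c,T_0,K_0$, depending on $(p,D,R)$, with the following property. For $K\ge K_0$ and $T_0\le T\le\sqrt K$, some ensemble of single-layer perceptron codes, with at most $K$ couplings per output and a common even transfer function with at most $T$ jumps, satisfies*
$$\limsup_{M\to\infty}\Delta_M\le e^{-cT\sqrt K}.$$
*There is also $R_0(p,D)>0$ such that for $R\le R_0$ one may take $T_0=2$, with the window function at $T=2$.*

**Corollary.** *Fix $T\ge T_0$.*

*(i) The least $K$ for which $(K,T)$-codes achieve $\limsup\Delta_M\le\varepsilon$ is $\Theta(\ln^2(1/\varepsilon))$ as $\varepsilon\to0$.*

*(ii) For any $K(M)\to\infty$, perceptron codes with at most $T$ jumps and at most $MK(M)$ couplings achieve $\Delta_M\to0$. With $O(M)$ couplings this is impossible.*

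Part (i) and the impossibility in (ii) follow directly from the theorems. For the rest of (ii), use the ensembles of Theorem 2 and let $K\le K(M)$ increase sufficiently slowly.

## 3. Lower Bound for Arbitrary Couplings

### 3.1 The number of covered messages

Let $G=\{y:d_{\min}(y)\le DM\}$. Adding the volumes of the balls gives $\ln|G|\le N\ln2+Mh(D)$. A $(K,T)$-code falls short of this by an extensive amount.

**Lemma 1.** *Every $(K,T)$-code with $N\le M$ satisfies*
$$\ln|G|\le N\ln2+Mh(D)-M\delta_-,\qquad \delta_-=\frac{R\,e^{-4\beta T\sqrt K/R}}{2e\,(1+2\beta K/R)}.$$

*Proof.* Put $\gamma=N\ln2+Mh(D)-\ln|G|$. Let $Y$ be uniform on $G$, and let $S$ be its optimal encoding, with ties broken deterministically. Since $H(Y)=H(S)+H(Y|S)$ and $H(Y|S)\le Mh(D)$,
$$N\ln2-H(S)\le\gamma.\tag{1}$$

Call a component *light* if at most $\chi=2KM/N$ outputs read it. At least $N/2$ components are light. Obtain $S'$ from $S$ by flipping each light component independently with probability $\epsilon$. Let $\phi_\mu(s)$ be the probability that this operation, applied to $s$, changes output $\mu$. Put $\Phi=\sum_\mu\phi_\mu$, so that $E\,d(Y,\tilde y(S'))\le DM+E\Phi(S)$.

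Subadditivity of entropy and the tangent bound $h(t)\le h(D)+\beta(t-D)$ give
$$\ln|G|+\tfrac N2h(\epsilon)\le H(Y,S')\le N\ln2+Mh(D)+\beta E\Phi(S).$$
Hence
$$\tfrac N2h(\epsilon)\le\gamma+\beta E\Phi(S).\tag{2}$$

We next bound $\Phi$ under the uniform distribution. Fix the components that are not light. A half-space in $k$ variables is monotone after sign changes, so the expected number of single flips that change its value is at most $\sqrt k$ [15]. Performing the flips one at a time therefore gives $E_{\rm unif}\phi_\mu\le\epsilon T\sqrt{K_\mu}$.

Finner's inequality [16] states that $E\prod_\mu F_\mu\le\prod_\mu(EF_\mu^\chi)^{1/\chi}$ for nonnegative functions of independent variables, if each variable enters at most $\chi$ of the functions and $\chi\ge1$. Using $e^t\le1+2t$ on $[0,1]$ and $\sum_\mu\sqrt{K_\mu}\le M\sqrt K$, we obtain
$$E_{\rm unif}\,e^{\Phi/\chi}\le\exp(2\epsilon TM\sqrt K/\chi).$$
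This remains true after averaging over the fixed components. The Gibbs variational inequality and (1) yield
$$E\Phi(S)\le\chi\gamma+2\epsilon TM\sqrt K.$$
Inserting this into (2),
$$(1+\beta\chi)\gamma\ge\epsilon\Big[\tfrac N2\ln\tfrac1\epsilon-2\beta TM\sqrt K\Big].$$
For $\ln(1/\epsilon)=1+4\beta T\sqrt K M/N$, the right side equals $\epsilon N/2$. The lemma follows from $N\ge RM$. ∎

### 3.2 Proof of Theorem 1

Put $v=u-\delta_-/(2\beta)$. Since $h'\le\beta$ on $[D,u]$ and $\delta_-\le R\ln2\le\beta(u-D)$, we have $v>D$ and $h(v)\ge h(u)-\delta_-/2$.

By Lemma 1, for large $M$ the set of messages with at most $vM$ ones is at least as large as $G$. Its members are the most probable messages, so its probability is at least $P_{\rm S}$ for every $(K,T)$-code.

Thus the failure exponent is at most $KL(\max\{v,p\}\|p)$ when $u>p$, and the success exponent is at least $KL(v\|p)$ when $u<p$. The function $KL(\cdot\|p)$ is minimal at $p$ and has second derivative at least $4$. In both cases,
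$$\liminf\Delta_M\ge2\min\{\delta_-/(2\beta),\,|u-p|\}^2\ge e^{-CT\sqrt K}.\qquad∎$$

## 4. A Diluted Perceptron Ensemble

### 4.1 Construction

Let $\omega_i=1+2^{-i}$ for $1\le i\le K$. For $x\in\{\pm1\}^K$ put $z(x)=\sum_ix_i$, and call the number of $+1$ entries the *level* of $x$. Since $|\omega\cdot x-z(x)|<1$, ordering by $\omega\cdot x$ refines ordering by level. The perturbations $2^{-i}$ break all ties, so $|\omega\cdot x|$ takes $2^{K-1}$ equally likely values.

Let $m$ be a power of two, and let $\eta\in(0,1/2)$ be a multiple of $m2^{1-K}$. List the values of $|\omega\cdot x|$ in increasing order and cut the list into $m$ equal blocks. Set $g(x)=1$ on the first fraction $\eta$ of each block, and $g(x)=0$ elsewhere.

Then $Eg=\eta$, and $g(x)=f(\omega\cdot x)$ for an even function $f$ with $4m-2$ jumps. For $m=1$ this is the window function.

The outputs of the code are drawn independently as
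$$\tilde y^\mu(s)=g(\zeta_1s_{i_1},\dots,\zeta_Ks_{i_K}),\tag{3}$$
where the indices $i_k\in\{1,\dots,N\}$ and signs $\zeta_k$ are independent and uniform. Each output is a perceptron with at most $K$ couplings.

### 4.2 Correlation between two replicas

Let $s,s'$ have overlap $q=s\cdot s'/N$. The two arguments of $g$ in (3) consist of $K$ independent pairs of uniform signs with correlation $q$. Since $g$ is even, its Fourier expansion gives
$${\rm Cov}(\tilde y^\mu(s),\tilde y^\mu(s'))=\eta(1-\eta)\,\xi(q),\qquad \xi(q)=\sum_{k\ge1}\xi_kq^{2k},\tag{4}$$
with $\xi_k\ge0$ and $\sum_k\xi_k=1$. Any nonconstant function of the output is affine in it, and so has the same correlation $\xi(q)$.

**Lemma 2.** *There are absolute constants $c_0,c,C>0$ such that, if $m\le c_0\eta\sqrt K$, then for $0\le q<1$ and $0\le\epsilon\le1/2$,*
$$\xi(q)\le\frac C\eta\Big[\frac m{\sqrt K}+\frac1{\sqrt{m(1-q^2)}}\Big],\tag{5}$$
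$$\xi(q)\le\frac{C\eta}{\sqrt{1-q^2}}\quad\text{if }m=1,\tag{6}$$
$$1-\xi(1-2\epsilon)\ge c\min\{m\epsilon\sqrt K,\ \sqrt\epsilon\}.\tag{7}$$

*Proof.* Every level has probability at most $1/\sqrt K$. The *central* levels, those with $|z|\le2\sqrt K$, each have probability at least $c/\sqrt K$. By Chebyshev's inequality, the first half of the list is central.

Let $\mathcal N_q$ denote averaging over independent flips with probability $(1-q)/2$. After such flips, the level of any $K-1$ coordinates is a sum of independent Bernoulli variables. Its law is unimodal, and by the Berry–Esseen theorem its point probabilities are at most
$$\pi_q=C/\sqrt{K(1-q^2)}.$$
By unimodality, its total variation distance from its shift by one is also at most $\pi_q$.

*Proof of (5).* Let $\bar g$ be the average of $g$ on each level. At most $4m$ levels contain a jump, so $E|g-\bar g|\le4m/\sqrt K$. The function $\psi=\mathcal N_q\bar g$ takes values in $[0,1]$, depends only on $|z|$, and changes by at most $\pi_q$ between adjacent levels.

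Since $g-\eta$ has mean zero on each block, a block contributes to $E[(g-\eta)\psi]$ at most $1/m$ times the oscillation of $\psi$ on it. The first $m-1$ blocks lie in $|z|\le\sqrt{mK}$ by Chebyshev's inequality, so their oscillations sum to at most $\pi_q\sqrt{mK}$. Therefore
$$\eta(1-\eta)\xi(q)=E[(g-\eta)\mathcal N_qg]\le\frac{4m}{\sqrt K}+\frac{1+\pi_q\sqrt{mK}}m .$$

*Proof of (6).* For $m=1$, the set $\{g=1\}$ is a central interval of probability $\eta$, so it meets at most $C\eta\sqrt K$ levels. Thus $\mathcal N_qg\le C\eta\sqrt K\pi_q$ everywhere, and $E[g\,\mathcal N_qg]\le C\eta^2/\sqrt{1-q^2}$.

*Proof of (7).* Consider one of the first $\lceil m/2\rceil$ blocks, on the side $\omega\cdot x>0$. Its run of ones is central. Both this run and the following run of zeros have probability at least $\eta/(2m)$, so each meets at least $2\ell$ levels, where $\ell=\eta\sqrt K/(4m)$. Take $c_0$ small enough that $\ell\ge2$. If $k$ is the last level met by the ones, then $g=1$ on level $k-j$ and $g=0$ on level $k+j$ for $1\le j\le\ell$.

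Flipping each coordinate with probability $\epsilon$ displaces the level by an amount $X$ with variance $\sigma^2=K\epsilon(1-\epsilon)$. From a central point, $|EX|\le2\epsilon\sqrt K\le2\sigma$. The Berry–Esseen theorem gives $P(2\sigma\le X\le3\sigma)\ge c$ once $\sigma$ is at least an absolute constant $\sigma_0\ge1$. If also $3\sigma\le\ell$, such a displacement changes $g$ from any starting level $k-j$ with $1\le j\le\sigma$.

Summing over these levels and blocks, $g$ changes with probability at least $cm\sigma/\sqrt K$. This probability equals $2\eta(1-\eta)[1-\xi(1-2\epsilon)]$. Consequently,
$$1-\xi(1-2\epsilon)\ge\frac{cm\sqrt\epsilon}{\eta}\qquad\text{for}\quad\frac{2\sigma_0^2}K\le\epsilon\le\Big(\frac\eta{12m}\Big)^2 .$$
The interval is nonempty when $c_0$ is small. By (4), the left side is increasing and concave in $\epsilon$, and vanishes at $0$. It is therefore at least $cm\epsilon\sqrt K$ below the interval and at least $c$ above it. ∎

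## 5. Statistical Mechanical Approach to the Diluted Ensemble

### 5.1 A moment with negative replica number

In [3], the failure exponent is derived from the moments $\langle Z^n\rangle$ of the partition function at $n<0$. In the zero-temperature limit, with $n$ times the inverse temperature held at $-\Lambda$, these become $\langle e^{\Lambda d_{\min}}\rangle$. We bound this quantity directly for a fixed message. Put
$$\bar u=D+(1-2D)\eta,\qquad \kappa(v)=\frac{D(1-D)(1-2v)}{(1-2D)\,v(1-v)}.$$

**Proposition.** *For every $\Lambda>0$ there are $q_1\in[1/2,1)$ and $a,c,C>0$, depending only on $D$ and $\Lambda$, with the following property. Suppose that $m\le c_0\eta\sqrt K$, $\xi(q_1)\le a$ and $\bar u\le u$. Then, uniformly over messages $y$ with $vM\le\bar uM$ ones,*
$$\frac1M\ln\langle e^{\Lambda d_{\min}(y)}\rangle\le\Lambda[D-\kappa(\bar u)(\bar u-v)]+Ce^{-cm\sqrt K}+o(1).$$

The proof occupies §§5.2–5.5. There, $y$ is fixed, $E$ denotes the ensemble average, and the constants depend only on $D$ and $\Lambda$.

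### 5.2 Single-output quantities

Let $U(1)=\bar u$ and $U(0)=1-\bar u$, and define
$$d_\mu(s)=\mathbf 1\{\tilde y^\mu(s)\ne y^\mu\},\qquad L_\mu(s)=\frac{(1-D)\,e^{-\beta d_\mu(s)}}{U(y^\mu)}.$$
Then $EL_\mu(s)=1$ and $D\le L_\mu(s)\le1/D$. The following quantities do not depend on $s$:
$$D_\mu=E[L_\mu d_\mu],\qquad I_\mu=E[L_\mu\ln L_\mu]=\ln\frac{1-D}{U(y^\mu)}-\beta D_\mu,\qquad J_\mu=\sum_{\nu\le\mu}I_\nu .$$

Explicitly, $D_\mu=(1-\eta)D/\bar u$ if $y^\mu=1$, and $D_\mu=\eta D/(1-\bar u)$ if $y^\mu=0$. Averaged over $y^\mu\sim U$, the quantities $D_\mu$ and $I_\mu$ give $D$ and $h(\bar u)-h(D)$.

Put $t=\ln[(1-\bar u)/\bar u]\in(0,\beta)$. Changing $y^\mu$ from $0$ to $1$ raises $D_\mu$ by $\kappa(\bar u)=\sinh t/\sinh\beta$. It raises $I_\mu$ by $t-\beta\kappa(\bar u)$, which is nonnegative because $t/\sinh t$ decreases. Hence
$$\sum_\mu D_\mu=M[D-\kappa(\bar u)(\bar u-v)],\qquad J_M\le N\ln2.\tag{8}$$

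Both $V_\mu={\rm Var}\,L_\mu$ and $V'_\mu={\rm Var}\sqrt{L_\mu}$ lie between constant multiples of $\eta$. So does $I_\mu$, since $L\ln L-L+1$ is comparable to $(L-1)^2$ on $[D,1/D]$. It follows that, for a constant $\Gamma$,
$$\ln Ee^{\Lambda d_\mu}\le\Lambda D_\mu+\Gamma I_\mu.\tag{9}$$
Indeed, the left side is at most $\eta e^\Lambda$ if $y^\mu=0$, and at most $\Lambda\le\Lambda D_\mu+\Lambda\eta/D$ if $y^\mu=1$.

Put $\Pi_\mu(s)=\prod_{\nu\le\mu}L_\nu(s)$. Suppose that $s,s'$ differ in $\epsilon N\le N/2$ places and that $J_\mu\ge N/2$. Then (4) and (7) give a constant $c_1>0$ with
$$E\sqrt{\Pi_\mu(s)\Pi_\mu(s')}=\prod_{\nu\le\mu}\big(1-V'_\nu[1-\xi(1-2\epsilon)]\big)\le e^{-c_1N\min\{m\epsilon\sqrt K,\sqrt\epsilon\}}.\tag{10}$$

We now fix the remaining constants. Put $B=1+2\Gamma$, and choose $\epsilon_1\in(0,1/8)$ such that
$$h(2\epsilon_1)\le\tfrac1{20},\qquad Bh(\epsilon)\le c_1\sqrt\epsilon\quad\text{for }0\le\epsilon\le2\epsilon_1.\tag{11}$$
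Set $q_1=1-2\epsilon_1$. Finally, choose $a$ such that $4ae^{3\Lambda}V_\mu\le I_\mu/2$ for both values of $y^\mu$.

### 5.3 Planting in the tilted ensemble

Let $\mathcal F_\mu$ be generated by the indices and signs of the first $\mu$ outputs. Define
$$A_\mu=E[e^{\Lambda d_{\min}}|\mathcal F_\mu],\qquad r_\mu=\frac{A_\mu}{A_{\mu-1}},\qquad b_\mu(s)=E[r_\mu L_\mu(s)|\mathcal F_{\mu-1}].$$
Our aim is to bound $A_0$. Replacing one output changes $d_{\min}$ by at most one, so $r_\mu$ and $b_\mu(s)$ lie in $[e^{-\Lambda},e^\Lambda]$.

The *tilted* ensemble has density $A_M/A_0$, and we denote its expectation by $E_\Lambda$. Under it, output $\mu$ has conditional density $r_\mu$, and
$$W_\mu(s)=2^{-N}\prod_{\nu\le\mu}\frac{L_\nu(s)}{b_\nu(s)}$$
is a martingale with $E_\Lambda\sum_sW_\mu(s)=1$.

We use two joint laws of a word $s$ and a code:
$$\hat EF=E_\Lambda\sum_sW_M(s)F(s),\qquad E_0F=E\sum_s2^{-N}\Pi_M(s)F(s).$$
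They plant $s$ in the tilted and in the original ensemble, respectively. Under the first law $\hat P$, given $s$ and $\mathcal F_{\mu-1}$, output $\mu$ has density $r_\mu L_\mu(s)/b_\mu(s)$.

We stop a word before too much weight gathers near it. Define its *local rank* $\rho_\mu(s)\ge1$ as the number of $s'$ within distance $2\epsilon_1N$ of $s$ that have $\Pi_\mu(s')\ge\Pi_\mu(s)$. Put
$$\lambda_\mu=\tfrac12(N\ln2-J_\mu)+\sqrt M.$$
Let $\tau(s)$ be the first $\mu\ge0$ such that $\mu=M$ or
$$W_\mu(s)\rho_\mu(s)>M^{-2}e^{-\lambda_\mu}.\tag{12}$$
The surviving weights are $\bar W_\mu(s)=W_\mu(s)\mathbf 1\{\tau(s)>\mu\}$.

In any ball of radius $\epsilon_1N$, list the surviving words in decreasing order of $\Pi_\mu$. The $j$th has local rank at least $j$. Since $\sum_{j\le2^N}1/j\le2M$, the stopping rule gives
$$\sum_{s\in\text{ball}}\bar W_\mu(s)\le\frac{2e^{-\lambda_\mu}}M.\tag{13}$$

### 5.4 Stability of the zero-overlap state

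The surviving weight stays on nearly orthogonal words, even in the tilted ensemble.

**Lemma 3.** *For large $M$ and all $\mu<M$,*
$$\Psi_\mu:=E_\Lambda\sum_{s,s'}\bar W_\mu(s)\bar W_\mu(s')e^{\lambda_\mu q^2}\le C,\qquad q=s\cdot s'/N.$$

*Proof.* For large $M$ we have $\lambda_0\le0.4N$. Gaussian linearization and $\cosh x\le e^{x^2/2}$ give $\Psi_0\le(1-2\lambda_0/N)^{-1/2}\le\sqrt5$.

By the Schur product theorem, $e^{\lambda_\mu q^2}$ is a positive semidefinite kernel. Write it as an inner product $\varphi(s)\cdot\varphi(s')$. Condition on $\mathcal F_{\mu-1}$ and put
$$X=\sum_s\bar W_{\mu-1}(s)\frac{L_\mu(s)}{b_\mu(s)}\varphi(s).$$
The kernel has positive entries and stopping only removes terms. The double sum defining $\Psi_\mu$ is therefore at most $\|X\|^2$.

We have $E_\Lambda X=\sum_s\bar W_{\mu-1}(s)\varphi(s)$, and
$$E_\Lambda\|X-E_\Lambda X\|^2\le E_\Lambda\|X-EX\|^2\le e^\Lambda E\|X-EX\|^2.$$
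Using (4), $\xi\ge0$ and $b_\mu\ge e^{-\Lambda}$, we obtain
$$E_\Lambda\|X\|^2\le\sum_{s,s'}\bar W_{\mu-1}(s)\bar W_{\mu-1}(s')\,e^{\lambda_\mu q^2}\big[1+e^{3\Lambda}V_\mu\xi(q)\big].$$

For $|q|\le q_1$, (4) implies $\xi(q)\le\xi(q_1)q^2/q_1^2\le4aq^2$. Since $\lambda_{\mu-1}-\lambda_\mu=I_\mu/2$, the choice of $a$ gives, for all $q$,
$$e^{\lambda_\mu q^2}\big[1+e^{3\Lambda}V_\mu\xi(q)\big]\le e^{\lambda_{\mu-1}q^2}+Ce^{\lambda_{\mu-1}}\mathbf 1\{|q|>q_1\}.$$
If $|q|>q_1$, then $s'$ lies within $\epsilon_1N$ of $s$ or of $-s$. By (13), the last term contributes at most $(C/M)\sum_s\bar W_{\mu-1}(s)$. Removing the conditioning yields $\Psi_\mu\le\Psi_{\mu-1}+C/M$. ∎

As a result, the tilt has almost no effect on the planted word until it is stopped.

**Lemma 4.** *For large $M$, the event $\mathcal E$ on which*
$$\sum_{\mu\le\tau(s)}|\ln b_\mu(s)|\le M^{4/5}\quad\text{and}\quad\Big|\sum_{\mu\le\tau(s)}(d_\mu(s)-D_\mu)\Big|\le M^{4/5}$$
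*has $\hat P(\mathcal E)\ge1/2$.*

*Proof.* Condition on $\mathcal F_{\mu-1}$, and let $\theta_s$ be the sign of $b_\mu(s)-1=E[r_\mu(L_\mu(s)-1)]$. By the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\sum_s\bar W_{\mu-1}(s)|b_\mu(s)-1|&=E\Big[r_\mu\sum_s\theta_s\bar W_{\mu-1}(s)(L_\mu(s)-1)\Big]\\
&\le e^\Lambda\Big[V_\mu\sum_{s,s'}\bar W_{\mu-1}(s)\bar W_{\mu-1}(s')\xi(q)\Big]^{1/2}.
\end{aligned}
$$
By (8), $\lambda_{\mu-1}\ge\sqrt M$, so $\xi(q)\le q^2\le e^{\lambda_{\mu-1}q^2}/\sqrt M$. Taking $E_\Lambda$ and using Jensen's inequality and Lemma 3,
$$\hat E\big[\mathbf 1\{\tau\ge\mu\}\,|b_\mu-1|\big]\le CM^{-1/4}.\tag{14}$$
The first sum in the lemma thus has expectation $O(M^{3/4})$.

The two-valued variable $L_\mu d_\mu$ satisfies $L_\mu d_\mu=D_\mu-\frac D{1-2D}(L_\mu-1)$. Therefore
$$\hat E[d_\mu|s,\mathcal F_{\mu-1}]=\frac1{b_\mu}\Big[D_\mu-\frac D{1-2D}(b_\mu-1)\Big],$$
which differs from $D_\mu$ by at most $C|b_\mu-1|$. The second sum is thus a stopped martingale with second moment at most $M$, plus a drift whose expected size is $O(M^{3/4})$ by (14). Markov's inequality completes the proof. ∎

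### 5.5 Proof of the Proposition

Let $\rho_*(s)$ be the largest $\rho_\mu(s)$ over all $\mu$ with $J_\mu\ge N/2$, or $1$ if there is no such $\mu$.

On $\mathcal E$,
$$\ln\Pi_\tau-J_\tau=-\beta\sum_{\mu\le\tau}(d_\mu-D_\mu)=o(M),$$
and hence $\ln W_\tau=J_\tau-N\ln2+o(M)$. If $\tau<M$, then (12) gives
$$N\ln2-J_\tau\le2\ln\rho_\tau+o(M).$$
Since $\ln\rho_\tau\le Nh(2\epsilon_1)\le N/20$, this forces $J_\tau\ge N/2$ for large $M$. By (8), whether or not $\tau<M$,
$$J_M-J_\tau\le2\ln\rho_*+o(M)\qquad\text{on }\mathcal E.\tag{15}$$

For each fixed $s$ and $\mu$, the inequality $d_{\min}\le\sum_\nu d_\nu(s)$ and (9) imply
$$\ln A_\mu\le\Lambda\sum_{\nu\le\mu}d_\nu(s)+\Lambda\sum_{\nu>\mu}D_\nu+\Gamma(J_M-J_\mu).$$
Together with (15), this gives $A_\tau\le e^{\Lambda\sum_\mu D_\mu+o(M)}\rho_*^{2\Gamma}$ on $\mathcal E$.

The event $\mathcal E\cap\{\tau=\mu\}$ is determined by $s$ and $\mathcal F_\mu$. On such events, the density of the first planted law with respect to the second is $(A_\mu/A_0)\prod_{\nu\le\mu}b_\nu^{-1}$. Lemma 4 therefore yields
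$$\frac12\le E_0\Big[\mathbf 1_{\mathcal E}\,\frac{A_\tau}{A_0}\prod_{\nu\le\tau}b_\nu^{-1}\Big]\le\frac{e^{\Lambda\sum_\mu D_\mu+o(M)}}{A_0}\,E_0\,\rho_*^{2\Gamma}.\tag{16}$$

The last expectation no longer involves the tilt. Under its law, given $s$, the probability that $\Pi_\mu(s')\ge\Pi_\mu(s)$ is
$$E\big[\Pi_\mu(s)\mathbf 1\{\Pi_\mu(s')\ge\Pi_\mu(s)\}\big]\le E\sqrt{\Pi_\mu(s)\Pi_\mu(s')},$$
which is bounded by (10).

If the farthest word counted in $\rho_\mu(s)$ is at distance $\epsilon N$, then $\rho_\mu(s)\le e^{Nh(\epsilon)}$. There are at most $e^{Nh(\epsilon)}$ words at that distance. Summing over $\mu$ and over distances,
$$E_0\,\rho_*^{2\Gamma}\le1+M(N+1)\exp\Big\{N\max_{0\le\epsilon\le2\epsilon_1}\big[Bh(\epsilon)-c_1\min\{m\epsilon\sqrt K,\sqrt\epsilon\}\big]\Big\}.$$
By (11) and $h(\epsilon)\le\epsilon\ln(e/\epsilon)$, the maximum is at most
$$\sup_{\epsilon>0}\ \epsilon\big[B\ln(e/\epsilon)-c_1m\sqrt K\big]=Be^{-c_1m\sqrt K/B}.$$
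Substituting this and (8) into (16) proves the Proposition. ∎

### 5.6 Assessment of the error exponents: proof of Theorem 2

**Choice of parameters.** Put $\eta^*=(u-D)/(1-2D)$. Choose $\Lambda\ge\ln(1/p)/\kappa(u)$, which fixes $q_1$ and $a$. For $m\le\sqrt K$, let $\eta$ be the largest multiple of $m2^{1-K}$ not exceeding $\eta^*$. For large $K$,
$$\eta\ge\eta^*/2,\qquad0\le u-\bar u\le m2^{1-K}.$$

By (5), there are $m_0\ge1$ and $c_2\in(0,1/4]$ such that the hypotheses of the Proposition hold whenever $m_0\le m\le c_2\sqrt K$. Set $T_0=2m_0/c_2$. For $T_0\le T\le\sqrt K$, take $m$ to be the largest power of two not exceeding $c_2T$. It lies in the required range, and satisfies $4m-2\le T$ and $m\ge c_2T/2$.

Since $\kappa$ is decreasing, $\Lambda\kappa(\bar u)\ge\ln(1/p)$. The Proposition and Markov's inequality show that every message with $vM$ ones satisfies
$$P_{\rm code}\{d_{\min}\ge DM\}\le\exp\big\{-M[(u-v)_+\ln(1/p)-\delta_+]+o(M)\big\},\tag{17}$$
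where
$$\delta_+=Ce^{-cm\sqrt K}+m2^{1-K}\ln(1/p)\le C'e^{-c'm\sqrt K}.$$
For $v>\bar u$, (17) holds because the bracket is negative.

**Failure exponent ($u>p$).** The derivative of $KL(\cdot\|p)$ at $u$ lies in $(0,\ln(1/p)]$. By convexity,
$$KL(v\|p)+(u-v)_+\ln(1/p)\ge\alpha^*\qquad\text{for all }v.$$
The source produces $vM$ ones with probability at most $e^{-M\,KL(v\|p)}$. Summing (17) over the $M+1$ values of $v$ gives $\limsup\Delta_M\le\delta_+$.

**Success exponent ($u<p$).** Put $v=u-2\delta_+/\ln(1/p)$, which exceeds $D$ for large $K$. By (17), each message with $\lfloor vM\rfloor$ ones is compressed successfully with probability tending to one. Hence $\langle P_{\rm S}\rangle\ge e^{-M\,KL(v\|p)-o(M)}$, and $\limsup\Delta_M\le C\delta_+$.

In both cases the loss is at most $e^{-cT\sqrt K}$ for large $K$.

**The window function.** As $R\to0$ with $p$ and $D$ fixed, $\kappa(u)\to1$ and $\eta^*\to0$. We may then take $\Lambda=2\ln(1/p)$, so that $q_1$ and $a$ do not depend on $R$. By (6), for $R\le R_0(p,D)$ and large $K$, the Proposition applies with $m=1$. The argument above gives a loss of at most $e^{-c\sqrt K}$. After decreasing $c$, this covers the remaining values $2\le T<2m_0/c_2$. ∎

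### 5.7 Discussion

The same law holds for the critical rate. Let $D<p$ and $R_c\ln2=h(p)-h(D)$. A vanishing failure probability requires $\ln|G|\ge Mh(p)-o(M)$, so Lemma 1 forces $R-R_c\ge e^{-CT\sqrt K}$. Conversely, the constants in (17) can be chosen uniformly for $u$ near $p$, and (17) gives $\langle P_{\rm F}\rangle\to0$ once $u-p\ge2\delta_+/\ln(1/p)$. For large $K$ and $T_0\le T\le\sqrt K$, the gap to the rate-distortion function is thus $\exp[-\Theta(T\sqrt K)]$.

This differs from the exponential decay in $K$ found for parity gates [5] for a simple reason. A parity gate responds to all $K$ of its inputs, whereas a threshold responds on average to at most $\sqrt K$ of them.

Theorem 1 also allows each output to be an arbitrary function of $T$ hidden threshold units. In the range of Theorem 2, such a hidden layer can improve on a single-layer perceptron only in the constant multiplying $T\sqrt K$.

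## 6. Summary

For a biased binary source at positive distortion, we have determined the least loss in the failure and success exponents of codes with $K$ couplings and $T$ thresholds per output. It is $\exp[-\Theta(T\sqrt K)]$ for large $K$ and $T_0\le T\le\sqrt K$, and the lower bound holds for all $K$ and $T$. For fixed $T\ge T_0$, the $MN$ couplings used in [3] can be reduced to any superlinear number without loss, but not to a linear number. At low rates the window function suffices.

We have not determined the constant in the exponent or the smallest admissible $T_0$ at general rates. The case $D=0$ and efficient encoding are also not covered.

## References

1. K. Marton, IEEE Trans. Inf. Theory **20** (1974) 197.
2. I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems* (Academic Press, 1981).
3. T. Hosaka and Y. Kabashima, "Statistical mechanical approach to error exponents of lossy data compression," arXiv:cond-mat/0311123.
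4. T. Hosaka, Y. Kabashima and H. Nishimori, Phys. Rev. E **66** (2002) 066126.
5. S. Ciliberti, M. Mézard and R. Zecchina, "Lossy data compression with random gates," arXiv:cond-mat/0504509.
6. M. J. Wainwright and E. Martinian, "Low-density graph codes that are optimal for source/channel coding and binning," arXiv:0704.1818.
7. A. Dimakis, M. Wainwright and K. Ramchandran, "Lower bounds on the rate-distortion function of LDGM codes," Proc. IEEE Information Theory Workshop (2007).
8. S. Kudekar and R. Urbanke, "Lower bounds on the rate-distortion function of individual LDGM codes," arXiv:0804.1697.
9. A. Gupta and S. Verdú, "Nonlinear sparse-graph codes for lossy compression," IEEE Trans. Inf. Theory **55** (2009).
10. Z. Sun, M. Shao, J. Chen, K. M. Wong and X. Wu, IEEE Trans. Commun. **58** (2010) 1643.
11. A. Makhdoumi, S.-L. Huang, M. Médard and Y. Polyanskiy, "On locally decodable source coding," arXiv:1308.5239.
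12. R. Venkataramanan and S. Tatikonda, "The rate-distortion function and excess-distortion exponent of sparse regression codes with optimal encoding," arXiv:1401.5272.
13. D. Achlioptas and A. Coja-Oghlan, "Algorithmic barriers from phase transitions," Proc. FOCS (2008).
14. B. Aubin, W. Perkins and L. Zdeborová, "Storage capacity in symmetric binary perceptrons," J. Phys. A **52** (2019) 294003.
15. R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Chap. 2.
16. H. Finner, "A generalization of Hölder's inequality and some probability inequalities," Ann. Probab. **20** (1992) 1893.
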